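\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\def\E{\mathbb{E}}
\def\one{\mathbf{1}}
\def\lo{l_{low}}
\def\mi{l_{mid}}
\def\hi{l_{high}}
\DeclareMathOperator{\scl}{sc}

\title{The price of not choosing a cost function in Outer Loop Link Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Outer Loop Link Adaptation (OLLA) searches $K$ ordered rate offsets for one whose success probability meets a target $\beta$. It is natural to charge a packet sent with success probability $\beta_l$ a cost $f(|\beta_l-\beta|)$, but the application does not say what $f$ should be. We ask how much is lost by leaving $f$ open. We first find the minimax total cost of $T$ packets, up to constants, for every non-decreasing $f$ satisfying a mild condition at large deviations. For the squared deviation it is of order $\ln K\cdot\ln(2+\ln T/\ln K)$. We then show that for any $N$ cost functions, one algorithm is simultaneously within a factor of order $\min\{1+\ln N/\ln K,\ \ln(2+\ln T/\ln K)\}$ of the minimax value of each. This factor cannot be improved, even for convex costs. The algorithm is a backtracking binary search which forecasts the size of the next deviation, and its Block Error Rate (BLER) converges to the target.
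\end{abstract}

\section{Introduction}
A base-station chooses the rate of each packet from a channel report which may be biased or stale. OLLA repairs the report by adding an offset, learnt from the ACK/NACK feedback, so that the BLER stays at a target. Saishankar and Kalyani \cite{sk} model this as a Multi-Armed Bandit (MAB) with ordered success probabilities $\beta_1\ge\dots\ge\beta_K$ and a known target $\beta$. They consider giving arm $l$ a convex cost $f(|\beta_l-\beta|)$. They set this idea aside, partly because nothing singles out a particular $f$, and use a Probably Approximately Correct (PAC) binary search followed by switching between two neighbouring offsets.

The packets sent during the search carry user data, so their distance from the target matters. We therefore return to the discarded formulation and ask \textbf{whether $f$ has to be chosen at all}. This question has two parts.
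\begin{enumerate}
\item What is the smallest worst-case cost of an algorithm designed for a given $f$?
\item How close to these values can a single algorithm come for many $f$ at once?
\end{enumerate}

The work in \cite{kk} shows that a PAC search over ordered coins takes $\Theta(\epsilon^{-2}\ln K)$ samples at fixed confidence. The leading constant is found in \cite{gp}, and \cite{cmc} shows that the minimax final error after $T$ samples is of order $\sqrt{\ln K/T}$. These results count all samples alike. The work in \cite{lk} allows general query costs, but its queries are noiseless and its costs depend on the distance between indices. The work in \cite{thr} studies regret near a threshold in monotone bandits, asymptotically for a fixed instance. The cumulative squared error of a root-finding design goes back to \cite{lr}, where the response has a non-zero slope at the root. Guarantees for all losses at once are known in forecasting \cite{ucal}, where the learner's choices do not affect what it observes.

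The closest algorithm is the random walk on a tree of \cite{vsz}. It combines backtracking search \cite{frpu,kk} with sequential sign tests, which are also used for bisection in \cite{fhw}. Each test starts afresh and takes $O(\Delta^{-2}\ln\ln(1/\Delta))$ samples at deviation $\Delta$. Carried over to $K$ offsets, this accounting gives $O(\ln K\ln\ln T)$ for the squared cost, while counting bits gives a lower bound of order $\ln K$. We show that neither is the right order in general.

The closest lower bounds are those of \cite{far} and \cite{cl}. The first shows that a single sign test must pay an iterated logarithm. The second gives a quantitative version by change of measure and applies it to identifying the best of many unordered arms; its gap-entropy conjecture has since been proved \cite{akl}. We borrow from this line of work the idea that well separated deviations force disjoint ranges of sample counts. Our setting needs a further argument, since the algorithm never has to stop or certify an answer, and it can use the order to skip arms.

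Our main contributions are as follows.
\begin{itemize}
\item We give a formula for the minimax cost, with constants that are uniform in $f$, $K$ and $T$ (Theorem~\ref{th:value}).
\item We determine the price of serving $N$ costs with one algorithm, for every $N\le\infty$ (Theorem~\ref{th:price}). Any $K^{O(1)}$ costs can be served at a constant factor. All convex costs can be served at a constant factor if and only if $T=K^{O(1)}$.
\item Both upper bounds come from one algorithm, which also meets the BLER target in the long run (Theorems~\ref{th:upper} and~\ref{th:bler}).
\end{itemize}

\subsection{Brief Outline}
Sections~\ref{s:model} and~\ref{s:cost} set up the problem. Section~\ref{s:alg} builds and analyses the algorithm, and Section~\ref{s:lower} proves a lower bound for every other approach. Section~\ref{s:res} combines the two and answers both questions.

\section{System Model}\label{s:model}
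There are $K\ge3$ offsets, or arms, numbered $1,\dots,K$; in \cite{sk}, $K=2L+1$. A \emph{channel} is an unknown vector $1\ge\beta_1\ge\dots\ge\beta_K\ge0$. For packet $t$, a possibly randomized algorithm chooses an arm $I_t$ using the past feedback. It then observes $X_t=1$ (ACK) with conditional probability $\beta_{I_t}$, and $X_t=0$ (NACK) otherwise. The target success probability $\beta\in(0,1)$ is known. We write
\begin{align*}
\Delta_l=|\beta_l-\beta|,\qquad \gamma=\min\{\beta,1-\beta\},\qquad k=\lfloor\log_2K\rfloor+1,
\end{align*}
and call $\Delta_l$ the \emph{gap} of arm $l$. The horizon is $T\ge k$ packets.

Let $l^*$ be the largest $l$ with $\beta_l\ge\beta$, or $0$ if there is none. A channel is \emph{exact} if some gap is zero, in which case $\Delta_{l^*}=0$. On an inexact channel, even a base-station that knows the channel must miss the target with every packet, and the switching phase of \cite{sk} would use $l^*$ and $l^*+1$. We therefore define the set of free arms to be $\mathcal P=\{l^*,l^*+1\}$ on an inexact channel, and $\mathcal P=\emptyset$ on an exact one. Our lower bounds use only exact channels, so the results also hold with the model restricted to exact channels, where this convention plays no role.

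\section{Outer Loop Link Adaptation as an MAB with a Deviation Cost}\label{s:cost}
Fix $\kappa\ge2/\gamma$. A \emph{cost} is a non-decreasing function $f:[0,1]\to[0,\infty)$ with
\begin{align*}
f(0)=0,\qquad 0<f(1)\le\kappa f(\gamma).
\end{align*}
The last condition concerns only gaps above $\gamma$, which can occur on just one side of the target. Throughout, $c$, $C$ and the constants implicit in $\asymp$ are positive and depend only on $\beta$ and $\kappa$, unless stated otherwise. The total cost and its minimax value are
\begin{align*}
R_f=\E\sum_{t=1}^Tf(\Delta_{I_t})\one\{I_t\notin\mathcal P\},\qquad
V_f=\inf_{\text{algorithms}}\ \sup_{\text{channels}}R_f .
\end{align*}
For a family $\mathcal F$ of costs, the price of not choosing among them is
\begin{align*}
\Gamma(\mathcal F)=\inf_{\text{algorithms}}\ \sup_{f\in\mathcal F}\ \sup_{\text{channels}}\frac{R_f}{V_f}\ \ge1 .
\end{align*}

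Put $x_j=\gamma2^{-j}$ for $j\ge0$. The \emph{scale} of $u>0$ is $\scl(u)=\min\{j\ge0:u>x_j/2\}$, and $\scl(0)=\infty$. Arm $l$ has scale $j_l=\scl(\Delta_l)$. Let $m$ be the least $j\ge0$ with $Tx_j^2\le k$. Since $T\ge k$ and $\gamma\le1/2$,
\begin{align}
\gamma^2k\le Tx_m^2\le k. \label{eq:m}
\end{align}
Hence $m=\log_4(T/k)+O(1)$, and
\begin{align}
\Lambda:=\ln\Big(2+\frac{m+1}{k}\Big)\asymp\ln\Big(2+\frac{\ln T}{\ln K}\Big). \label{eq:Lam}
\end{align}

Learning one bit from an arm of scale $j$ takes about $x_j^{-2}$ packets. We therefore call
\begin{align*}
g_j=f(x_j)/x_j^2
\end{align*}
the \emph{bit cost} of scale $j$. Every $u$ of scale $j$ satisfies $f(u)\le\kappa g_jx_j^2$. Let $g_{(1)}\ge\dots\ge g_{(m+1)}$ be the numbers $g_0,\dots,g_m$ in decreasing order.

A \emph{ranking} is a bijection $j\mapsto\rho_j$ from $\{0,1,\dots\}$ to $\{1,2,\dots\}$. Define
\begin{align}
G(f,\rho)=\max_{0\le j\le m}g_j\ln\Big(2+\frac{\rho_j}{k}\Big),\qquad
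G_f=\max_{1\le r\le m+1}g_{(r)}\ln\Big(2+\frac rk\Big). \label{eq:G}
\end{align}
The \emph{ranking of $f$} lists the scales $0,\dots,m$ first, in decreasing order of bit cost. It has $G(f,\rho)=G_f$. We shall prove that $V_f\asymp kG_f$.

\section{Proposed Solution with Scale Forecasts}\label{s:alg}
A sign test is cheap if the scale of its arm can be guessed. As a binary search closes in, the scales at each end of its interval move in one direction only, so earlier tests help with this guess. The cost enters only through a ranking, which says which scales are most important to guess.

\subsection{A Sequential Test}
A \emph{forecast} is a sequence $\pi(j)>0$, $j\ge0$, with $\sum_j\pi(j)\le1$. Put $n_j=\lceil32x_j^{-2}\ln(384/\pi(j))\rceil$. The procedure $\mathrm{Test}(l,\pi)$ sends fresh packets on arm $l$. Let $\hat\beta_n$ be the fraction of ACKs among the first $n$ of them. The test stops at the first $n$ such that
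\begin{align*}
|\hat\beta_n-\beta|\ge x_j/4\quad\text{for some $j$ with }n_j\le n .
\end{align*}
It then reports the sign of $\hat\beta_n-\beta$ and the scale $\scl(|\hat\beta_n-\beta|)$. We call the test \emph{accurate} if $|\hat\beta_n-\beta_l|<x_j/8$ for every $j$ and every $n\ge n_j$ that it reaches.

\begin{lem}\label{lem:test}
The test is accurate with probability at least $1-1/192$. If an accurate test stops, then $\Delta_l>0$, the reported sign is that of $\beta_l-\beta$, and the reported scale is within $1$ of $j_l$. If $\Delta_l>0$, the expected length of the test is at most $Cx_{j_l}^{-2}\ln(e/\pi(j_l))$.
\end{lem}
\begin{proof}
By Hoeffding's lemma, $\exp(\pm4un(\hat\beta_n-\beta_l)-2nu^2)$ are supermartingales. Ville's inequality with $u=x_j/8$ gives
\begin{align*}
P\big(|\hat\beta_n-\beta_l|\ge x_j/8\text{ for some }n\ge n_j\big)\le2e^{-n_jx_j^2/32}\le\pi(j)/192 .
\end{align*}
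Summing over $j$ proves the first claim. When an accurate test stops, $|\hat\beta_n-\beta_l|<|\hat\beta_n-\beta|/2$. Thus $(\beta_l-\beta)/(\hat\beta_n-\beta)$ lies between $1/2$ and $3/2$, which proves the second claim. Finally let $j=j_l$, so that $\Delta_l>x_j/2$. For $n\ge n_j$, Hoeffding's inequality bounds the probability of continuing past $n$ by $e^{-nx_j^2/8}$. The expected length is therefore at most $n_j+8x_j^{-2}$.
\end{proof}

\subsection{Search Tree and Switching Phase}
We add virtual arms $0$ and $K+1$, both of scale $0$. Testing them uses no packets and always counts as accurate. They report the signs $+$ and $-$ respectively, and the scale $0$.

We use the tree with extended leaves of \cite{frpu}. Its root is $[0,K+1]$. A node $[\lo,\hi]$ has midpoint $\mi=\lfloor(\lo+\hi)/2\rfloor$. If $\hi-\lo\ge2$, its children are $[\lo,\mi]$ and $[\mi,\hi]$. Otherwise it is a \emph{pair node}, and its only child is a copy of itself. The \emph{age} of a node is the number of copies of it among its proper ancestors. Every branch reaches a pair node by depth $\lceil\log_2(K+1)\rceil=k$.

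At pair nodes we use the switching rule of \cite{sk}. Let $H_t=\sum_{i\le t}(X_i-\beta)$ be the surplus of ACKs over all packets so far. The rule sends packet $t$ on $\lo$ if $H_{t-1}<0$, and on $\hi$ otherwise. If one of the two arms is virtual, it uses the other.

\subsection{Forecasting the Scale}
Given a ranking $\rho$, put
\begin{align*}
w_j=\min\{1,(k/\rho_j)^2\},\qquad b(j)=\Big\lfloor\sum_{i<j}w_i\Big\rfloor ,
\end{align*}
where $j=\infty$ is allowed in $b(j)$. Since $\sum_jw_j\le2k$, the function $b$ is non-decreasing with values in $[0,2k]$, and $b(j+1)\le b(j)+1$. The scales sharing one value of $b$ have total weight at most $2$. Hence, for each scale $i$,
\begin{align*}
\phi^\rho_i(j)=\tfrac16\,w_j\,2^{-|b(j)-b(i)|}
\end{align*}
is a forecast. It is our guess after scale $i$ has been reported.

\subsection{Final Algorithm}
Algorithm~\ref{alg} takes $N$ rankings and keeps one forecast for each. It combines them by a damped Bayesian update of the kind used in \cite{soft}. The damping ensures that no ranking loses more than a constant factor of its weight in one step.

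\begin{algorithm}[h]
\caption{Ranked Binary Search (RBS)}\label{alg}
\begin{algorithmic}[1]
\State Start at the root with $s=1$. For each of the $N$ rankings, set $\pi_1^\rho=\phi_0^\rho$ and $\mu_1(\rho)=1/N$.
\State Put $\pi_s=\sum_\rho\mu_s(\rho)\pi_s^\rho$. Run $\mathrm{Test}(l,\pi_s)$ for $l=\lo,\mi,\hi$ in turn. Let $i_1,i_2,i_3$ be the reported scales.
\State If $\lo$ reported $-$ or $\hi$ reported $+$, move to the parent.
\State Otherwise, at a node which is not a pair node, move to $[\mi,\hi]$ if $\mi$ reported $+$, and to $[\lo,\mi]$ if it reported $-$.
\State Otherwise, at a pair node of age $z$, send $2^z$ packets by the switching rule and move to the child.
\State Let $E_s$ be the set of the at most nine scales within $1$ of $i_1$, $i_2$ or $i_3$. For each $\rho$ set
\Statex \quad $\displaystyle\pi_{s+1}^\rho=\frac{\pi_s^\rho}{2}+\frac{\phi^\rho_{i_1}+\phi^\rho_{i_2}+\phi^\rho_{i_3}}{6},\qquad
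\mu_{s+1}(\rho)=\frac{\mu_s(\rho)}{1+|E_s|}\Big(1+\sum_{j\in E_s}\frac{\pi^\rho_s(j)}{\pi_s(j)}\Big).$
\State Increase $s$ by one and return to line 2.
\end{algorithmic}
\end{algorithm}

One pass through lines 2--7 is a \emph{step}. Each $\mu_s$ is a probability vector, and each $\pi^\rho_s$ and $\pi_s$ is a forecast. A step may never be completed, because a test on an arm with zero gap may run forever. In that case every later packet is on target.

\begin{thm}\label{th:upper}
Run RBS with $N$ rankings, one of which is $\rho$. For every cost $f$, every $T\ge k$ and every channel,
\begin{align*}
R_f\le C\big(k\,G(f,\rho)+g_{(1)}\ln N\big).
\end{align*}
\end{thm}
\begin{proof}
Write $G=G(f,\rho)$ and $g=g_{(1)}\le G/\ln2$. Below, $w$ and $b$ are those of $\rho$. By \eqref{eq:m}, the packets on arms of scale above $m$ cost at most $Tf(x_m)\le kg$ in total. We bound the cost of all other packets over an infinite run.

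\emph{1) The walk.} Let $u_0,u_1,\dots$ be the nodes containing $[l^*,l^*+1]$, in order of depth. We call them the \emph{ray}, and let $u_h$, $h\le k$, be its first pair node. A step is \emph{bad} if one of its tests is inaccurate, and \emph{good} otherwise. By Lemma~\ref{lem:test}, a step is bad with conditional probability at most $1/64$ given the past. So, for the $n$ steps that follow any stopping time, a union bound gives
\begin{align}
P(\text{at least $r$ of them are bad}\mid\text{past})\le2^n64^{-r}. \label{eq:bad}
\end{align}
For $r=n/2$ the right side is $4^{-n}$.

A completed good step moves from $u_i$ to $u_{i+1}$, and from a node off the ray to its parent. Define $\Phi(v)=i-\mathrm{dist}(v,u_i)$, where $u_i$ is the ray node nearest to $v$. A completed good step raises $\Phi$ by one, and no step lowers it by more than one. Returning to a node $n$ steps after its first visit therefore needs $n/2$ bad steps. Hence the expected number of visits to any node is at most $\sum_{n\ge0}4^{-n}<2$.

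Call a step \emph{paid} if it is started, except when the channel is inexact and its node is some $u_i$ with $i\ge h$. The excepted steps use only free arms. Suppose that step $s$ is paid and that $r$ of the earlier steps were bad. We claim that $s-1-2r\le h$. On an inexact channel this holds because $\Phi<h$ at a paid step. On an exact channel no good step is completed at $u_i$ for $i\ge h$, since that node tests $l^*$. Every completed good step then raises $\min\{\Phi,h\}$ by one, and the claim follows again. Now \eqref{eq:bad} gives
\begin{align}
P(\text{step $s$ is paid})\le8^k4^{-(s-1)}\le2^{-(s-1)}\qquad\text{for }s>3k. \label{eq:paid}
\end{align}

\emph{2) The cost of one step.} Let $z_s$ be the age of the node of step $s$, and let $A_s$ be the set of those scales of its three arms which are at most $m$. With empty maxima equal to $0$, put
\begin{align*}
\xi_s=g\,2^{z_s}+\max_{j\in A_s}g_j\ln\frac e{\pi_s^\rho(j)},\qquad
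\eta_s=\max_{j\in A_s}\ln\Big(1+\frac{\pi_s^\rho(j)}{\pi_s(j)}\Big).
\end{align*}
For a fixed channel, both are determined before step $s$ starts. A switching packet costs at most $f(1)\le\kappa g$. By Lemma~\ref{lem:test}, a test at scale $j\le m$ has expected cost at most $Cg_j\ln(e/\pi_s(j))$. The conditional expected cost of step $s$ is thus at most $C(\xi_s+g\eta_s)$. It remains to show that
\begin{align}
\E\sum_{s\text{ paid}}\xi_s\le CkG,\qquad \E\sum_{s\text{ paid}}\eta_s\le C(k+\ln N). \label{eq:two}
\end{align}

\emph{3) The first sum.} Put $b_l=b(j_l)$ for $0\le l\le K+1$. This sequence is non-decreasing up to $l^*$ and non-increasing from $l^*+1$ on, so its total variation is at most $4k$. For $0\le i<h$, let $J_i$ be the child of $u_i$ off the ray, and let $D_i$ be the variation of $b_l$ over $J_i$. For other $i$ put $D_i=0$. The intervals $J_i$ overlap only at endpoints, so $\sum_iD_i\le4k$.

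An \emph{anchor} is a completed good step at a ray node. We also count a fictitious step $0$ at the root as an anchor, with reported scales $0$. The expected number of anchors at any $u_i$ is at most $3$. After an anchor the walk is on the ray. If the next $d-1$ steps are completed and contain no anchor, then each good one reduces the distance to the ray, so at least half of them are bad. This has conditional probability at most $4^{-(d-1)}$.

Consider a paid step $s$ whose last preceding anchor is step $s-d$, at $u_i$. Its node $v$ is within distance $d$ of $u_i$. We first note that
\begin{align}
i<h+d,\qquad z_s\le d. \label{eq:near}
\end{align}
On an exact channel these follow from $i<h$. On an inexact channel they follow because the ray node nearest to $v$ has depth less than $h$.

Let $l$ be one of the three arms of $v$. It lies in the interval $u_{\max\{0,i-d\}}$, but not in the interior of $u_{i+d+1}$. This region consists of a left and a right interval, each containing an endpoint of $u_i$, and these two intervals are tiled by the $J_{i'}$ with $|i'-i|\le d$. Hence some endpoint $l'$ of $u_i$ satisfies
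\begin{align*}
|b_l-b_{l'}|\le D_{i,d}:=\sum_{|i'-i|\le d}D_{i'} .
\end{align*}
The anchor reported a scale within $1$ of $j_{l'}$. The update of $\pi^\rho$ therefore gives
\begin{align*}
\pi_s^\rho(j_l)\ge\tfrac1{36}\,w_{j_l}\,2^{-d-D_{i,d}}\qquad\text{if }j_l\le m .
\end{align*}
Since $g_j\ln(1/w_j)\le2G$ for $j\le m$, we obtain $\xi_s\le CG(2^d+D_{i,d})$. Summing over anchors and over $d$, and using \eqref{eq:near},
\begin{align*}
\E\sum_{s\text{ paid}}\xi_s&\le CG\sum_{d\ge1}4^{-d}\sum_{0\le i<h+d}(2^d+D_{i,d})\\
&\le CG\sum_{d\ge1}4^{-d}\big((k+d)2^d+4k(2d+1)\big)\le CkG .
\end{align*}

\emph{4) The second sum.} Write $\mu_s=\mu_s(\rho)$. Every completed step has $\mu_{s+1}\ge\mu_s/10$. If it is good, then $A_s\subseteq E_s$, and so $\mu_{s+1}\ge\mu_se^{\eta_s}/10$. Also $\eta_s\le\ln(2/\mu_s)$ at every started step, because $\pi_s\ge\mu_s\pi_s^\rho$.

Let $s_1=3k+\lceil\ln N\rceil$. Apply the last inequality to the last started step $s\le s_1$, and the first two inequalities to the steps before it. The logarithms telescope to give
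\begin{align*}
\sum_{s\le s_1,\ s\text{ started and good}}\eta_s\le\ln(2N)+s_1\ln10 .
\end{align*}
Given the past, a started step is good with probability at least $1/2$, and $\eta_s$ is already determined. Including the bad steps therefore at most doubles the expectation of this sum. For $s>s_1$ we have $\eta_s\le\ln(2N)+s\ln10\le Cs$, so by \eqref{eq:paid} these steps contribute at most $C$. This proves \eqref{eq:two}.
\end{proof}

The cost $R_f$ does not control how the two free arms are mixed. The switching phase takes care of this.

\begin{thm}\label{th:bler}
If $\beta_K\le\beta\le\beta_1$, the empirical BLER of RBS converges to $1-\beta$ almost surely.
\end{thm}
\begin{proof}
We must show that $H_t=o(t)$. The martingale $M_t=\sum_{i\le t}(X_i-\beta_{I_i})$ has $\max_{i\le t}|M_i|=o(t)$ almost surely. By Lemma~\ref{lem:test}, a test that never stops is almost surely on an arm with zero gap, and then we are done.

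Otherwise all steps are completed. By \eqref{eq:paid} and the Borel--Cantelli lemma, only finitely many are paid. So the channel is inexact, $1\le l^*<K$, and the walk eventually stays on the copies of $[l^*,l^*+1]$. By \eqref{eq:bad} and Borel--Cantelli, eventually fewer than $s/4$ of the first $s$ steps are bad. Then $z_{s+1}\ge s/2-k$, so the first $s$ steps send at least $2^{s/2-k-1}$ packets.

On the other hand, $\pi_s\ge2^{-s}\min_\rho\phi_0^\rho$. For a fixed inexact channel, the number $\tau_s$ of test packets in step $s$ therefore has $\E\tau_s=O(s)$. Hence $\sum_s\tau_s/s^3<\infty$ almost surely, and the first $s$ steps send $O(s^3)$ test packets. It follows that all but $o(t)$ of the first $t$ packets follow the switching rule on $[l^*,l^*+1]$.

Suppose that $H_t>0$, and let $t_0<t$ be the last time with $H_{t_0}\le0$. After time $t_0+1$ that rule uses $l^*+1$, whose success probability is below $\beta$. Thus $H_t\le1+o(t)+2\max_{i\le t}|M_i|=o(t)$. The case $H_t<0$ is symmetric.
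\end{proof}

\section{Limits of Other Approaches for Solving the MAB}\label{s:lower}
One might hope that a different approach, such as a variant of Thompson sampling, could learn the scales once and reuse them, or avoid most levels of the search. The next theorem limits every algorithm, including those that know $T$ and the set of possible gaps.

\begin{thm}\label{th:lower}
Let $S\subseteq\{0,\dots,m\}$ be non-empty. For every algorithm there is an exact channel whose non-zero gaps take at most $k$ distinct values, all in $\{x_j:j\in S\}$, and on which
\begin{align*}
\E\sum_{t=1}^T\Delta_{I_t}^2\ge c\,k\ln\Big(2+\frac{|S|}k\Big).
\end{align*}
\end{thm}
\begin{proof}
We use the chain rule for the Kullback--Leibler divergence together with
\begin{align}
\mathrm{KL}\big(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(\beta)\big)\le\frac{(p-\beta)^2}{\beta(1-\beta)}\le\frac{(p-\beta)^2}{\gamma^2}. \label{eq:kl}
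\end{align}
It suffices to prove the bound on average over a random channel. Put $Z=\sum_{t\le T}\Delta_{I_t}^2$ and $B=\lfloor\sqrt{|S|/k}\rfloor$. Let $B_0\ge2$ be a large constant depending only on $\beta$.

\emph{Case 1: $B<B_0$.} Here we only need $\E Z\ge ck$. Take $x=x_j$ for any $j\in S$, and a uniformly random arm $\theta$. Let $\beta_l$ be $\beta+x$, $\beta$ or $\beta-x$ according as $l<\theta$, $l=\theta$ or $l>\theta$. By \eqref{eq:m}, $t_0=\lceil\gamma^2k/(20x^2)\rceil\le T$.

Let $t\le t_0$. Comparing with the channel on which every arm is on target, \eqref{eq:kl} bounds the mutual information between $\theta$ and $I_t$ by $(t_0-1)x^2/\gamma^2\le k/20$. Since $K\ge3$ and $k\le3\ln K$, Fano's inequality gives
\begin{align*}
P(I_t=\theta)\le\frac{k/20+\ln2}{\ln K}\le\frac45 .
\end{align*}
Hence $\E Z\ge t_0x^2/5\ge\gamma^2k/100$.

\emph{Case 2: $B\ge B_0$.} Put $n=k-1$, so that $2^n\le K$. All arms beyond $2^n$ will be copies of arm $2^n$, so we may assume that there are $2^n$ arms. We identify them with $\{0,1\}^n$ in lexicographic order.

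List the numbers $x_j$, $j\in S$, in decreasing order, with positions counted from $0$. For $1\le i\le n$ and $1\le a\le B$, let $y_{i,a}$ be the number in position $((i-1)B+a)B$. The last position used is $nB^2\le|S|-1-B$. In the lexicographic order of $(i,a)$, these numbers decrease by a factor of at least $2^B$ each time. By \eqref{eq:m}, they satisfy
\begin{align}
4^B\gamma^2k/T\le y_{i,a}^2\le4^{-B}. \label{eq:y}
\end{align}

Draw $\sigma\in\{0,1\}^n$ and $a_1,\dots,a_n\in\{1,\dots,B\}$ uniformly and independently. Arm $\sigma$ has success probability $\beta$. An arm which first differs from $\sigma$ in bit $i$ has success probability $\beta+y_{i,a_i}$ if it precedes $\sigma$, and $\beta-y_{i,a_i}$ if it follows $\sigma$. This is a monotone exact channel of the required kind. Let $P$ be the joint law of the channel and the transcript of the $T$ packets.

Put $\lambda=(\gamma^2/4)\ln B$. We shall show that $\E Z>n\lambda$, which suffices because $n\ge k/2$ and $|S|/k<(B+1)^2$. Suppose instead that $\E Z\le n\lambda$. Below, $o(1)$ tends to zero as $B\to\infty$, at a rate depending only on $\beta$.

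By \eqref{eq:y}, at most $ZT/(4^B\gamma^2k)$ packets avoid $\sigma$. Markov's inequality gives
\begin{align}
P(\text{at least $T/2$ packets use }\sigma)=1-o(1). \label{eq:half}
\end{align}
Let $Z_i$ be the part of $Z$ due to arms that first differ from $\sigma$ in bit $i$. Fix an $i$ with $\E Z_i\le\lambda$, and write $Y=y_{i,a_i}$. Call an arm, or a packet sent on it, \emph{inner} if it agrees with $\sigma$ in the first $i-1$ bits. An inner packet is \emph{wrong} if its arm differs from $\sigma$ in bit $i$. Wrong packets have gap $Y$, and the other inner packets have gap at most $2^{-B}y_{i,B}$.

Let $Q$ be the joint law with the same random choices, but with the success probability of every inner arm replaced by $\beta$. Under $Q$, the variables $\sigma_i$ and $a_i$ remain independent and uniform given the transcript and $\sigma_1,\dots,\sigma_{i-1}$. Let $\tau\le T$ be a stopping time, which may depend on $\sigma$ and $a_1,\dots,a_n$. By \eqref{eq:kl}, the joint laws of these variables and the transcript up to $\tau$ satisfy
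\begin{align}
\mathrm{KL}(P^\tau\|Q^\tau)\le\gamma^{-2}\,\E_P\sum_{t\le\tau,\ t\text{ inner}}\Delta_{I_t}^2 . \label{eq:chain}
\end{align}
We apply this at two stopping times. Put $M_1=\lceil2/(BY^2)\rceil$ and $M_2=\lceil y_{i,B}^{-2}\rceil$. By \eqref{eq:y}, $M_1\le M_2\le T/2$ if $B_0$ is large.

First we show that level $i$ cannot be skipped. Let $F$ be the event that at least $M_1$ inner packets are sent. Let $F'\subseteq F$ be the event that, in addition, at least half of the first $M_1$ are wrong. By \eqref{eq:half}, $P(F)=1-o(1)$. Flipping $\sigma_i$ exchanges the wrong inner packets with the others, so $Q(F')\ge Q(F)/2$. Stop at the $M_1$-th inner packet, or at $T$ if there is none. The divergence \eqref{eq:chain} is then at most $(2/B+4^{-B})/\gamma^2=o(1)$. Pinsker's inequality, applied to $F$ and $F'$, gives $P(F')\ge1/2-o(1)$.

Next we show that leaving level $i$ in time is expensive. Let $W$ be the number of wrong packets among the first $M_2$ inner packets, or among all inner packets if there are fewer. Consider the event
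\begin{align*}
\mathcal E=\{1/B\le Y^2W\le B\}.
\end{align*}
The left inequality holds on $F'$. Since $Y^2W\le Z_i$, the right inequality fails with $P$-probability at most $\lambda/B$. Thus $P(\mathcal E)\ge1/3$ if $B_0$ is large.

Under $Q$, the count $W$ is independent of $a_i$. The possible values of $Y^2$ differ by factors of at least $4^B>B^2$, so for a given $W$ at most one of them satisfies $\mathcal E$. Hence $Q(\mathcal E)\le1/B$. Now let $\tau$ be the time of the $M_2$-th inner packet, or $T$ if there is none. Data processing and \eqref{eq:chain} give
\begin{align*}
\frac{\ln B}3-\ln2\le\mathrm{KL}(P^\tau\|Q^\tau)\le\frac{\lambda+M_24^{-B}y_{i,B}^2}{\gamma^2}\le\frac{\ln B}4+\frac{2\cdot4^{-B}}{\gamma^2}.
\end{align*}
This is a contradiction if $B_0$ is large.
\end{proof}

\section{Results and Examples}\label{s:res}
We can now answer the two questions of the introduction.

\subsection{A Given Cost}
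\begin{thm}\label{th:value}
For every cost $f$, every $K\ge3$ and every $T\ge k$,
\begin{align*}
V_f\asymp kG_f=k\max_{1\le r\le m+1}g_{(r)}\ln\Big(2+\frac rk\Big).
\end{align*}
\end{thm}
\begin{proof}
The upper bound is Theorem~\ref{th:upper} with $N=1$ and the ranking of $f$. For the lower bound, apply Theorem~\ref{th:lower} to the set $S$ of the $r$ scales with the largest bit costs. On the resulting channel no arm is free, and $f(\Delta_l)\ge g_{(r)}\Delta_l^2$ for all $l$. So $V_f\ge ckg_{(r)}\ln(2+r/k)$ for every $r$.
\end{proof}

Table~\ref{tab} evaluates the formula using \eqref{eq:m} and \eqref{eq:Lam}. For the squared cost all bit costs are equal, and the maximum is at $r=m+1$. In the other rows $g_{(r)}$ decays geometrically, so $G_f\asymp g_{(1)}$.

\begin{table}[h]
\caption{Minimax total cost. Constants may also depend on $q$.}\label{tab}
\centering
\renewcommand{\arraystretch}{1.4}
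\begin{tabular}{|l|l|}
\hline
Cost $f(u)$ & Order of $V_f$\\ \hline\hline
$u^q$, $0<q<2$ & $T^{1-q/2}(\ln K)^{q/2}$\\ \hline
$u^2$ & $\ln K\cdot\ln(2+\ln T/\ln K)$\\ \hline
$u^q$, $q>2$ & $\ln K$\\ \hline
$\one\{u>\epsilon\}$, $0<\epsilon<\gamma$ & $\min\{T,\ \epsilon^{-2}\ln K\}$\\ \hline
\end{tabular}
\end{table}

For the squared cost, the iterated logarithm disappears when $T$ is polynomial in $K$. When $\ln T\ge(\ln K)^2$ it multiplies $\ln K$, so it cannot be paid just once for the whole search.

\subsection{Leaving the Cost Open}
\begin{thm}\label{th:price}
For every $K\ge3$, $T\ge k$ and $1\le N\le\infty$,
\begin{align*}
\sup_{|\mathcal F|\le N}\Gamma(\mathcal F)\asymp\min\Big\{1+\frac{\ln N}{\ln K},\ \ln\Big(2+\frac{\ln T}{\ln K}\Big)\Big\},
\end{align*}
where $N=\infty$ places no restriction on $\mathcal F$. The same holds if only convex costs are allowed.
\end{thm}
\begin{proof}
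By \eqref{eq:Lam}, the right side is of order $\Psi=\min\{1+(\ln N)/k,\ \Lambda\}$. By Theorem~\ref{th:value}, $kg_{(1)}\le CV_f$ for every cost.

If $\mathcal F$ is finite, run RBS with the rankings of its members. Theorem~\ref{th:upper} gives $R_f\le C(1+(\ln N)/k)V_f$ for each of them. Alternatively, run RBS with the single ranking $\rho_j=j+1$. Then $G(f,\rho)\le g_{(1)}\Lambda$, so $R_f\le C\Lambda V_f$ for every cost. This proves the upper bound.

For the lower bound put $n=\min\{m+1,\lfloor kN^{1/k}/e\rfloor\}$. If $n<k$, then $\Psi\le2$, and $\Gamma\ge1$ suffices. Otherwise let $S=\{0,\dots,n-1\}$, and note that $\ln(2+n/k)\ge c\Psi$. For each $U\subseteq S$ with $|U|=k$ define
\begin{align*}
f_U(u)=\max\Big\{0,\ \max_{i\in U\cup\{0\}}(2x_iu-x_i^2)\Big\}.
\end{align*}
This is a maximum of tangents to $u^2$. It is convex and non-decreasing, it is at most $u^2$, and it equals $u^2$ at $x_i$ for $i\in U\cup\{0\}$. It is a cost, since $f_U(1)\le2\gamma\le\kappa f_U(\gamma)$. The family $\mathcal F$ of these functions has at most $\binom nk\le(en/k)^k\le N$ members.

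Each member is cheap when it is known in advance. At $u=x_j$, the tangent with index $i$ is non-positive if $i<j$, and is at most $2^{1+j-i}x_j^2$ if $i\ge j$. The bit costs of $f_U$ therefore satisfy $\sum_jg_j\le4(k+1)\le6k$, and each is at most $1$. Hence $g_{(r)}\le\min\{1,6k/r\}$, and Theorem~\ref{th:value} gives $V_{f_U}\le Ck$.

Now take any algorithm, and the channel that Theorem~\ref{th:lower} provides for $S$. Its non-zero gaps all lie in $\{x_i:i\in U\}$ for some $U$ of size $k$. On this channel,
\begin{align*}
R_{f_U}=\E\sum_{t=1}^T\Delta_{I_t}^2\ge ck\ln(2+n/k)\ge c\,\Psi\,V_{f_U}.
\end{align*}
Thus $\Gamma(\mathcal F)\ge c\Psi$.
\end{proof}

The algorithm with $\rho_j=j+1$ uses neither $f$ nor $T$, and by Theorem~\ref{th:price} its factor $\Lambda$ has the best possible order among algorithms that do not know $f$. This factor grows very slowly. For $\beta=0.9$, $K=7$ and $T=10^6$ we have $k=3$, $m=6$ and $\Lambda<1.5$.

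Theorem~\ref{th:upper} counts rankings rather than costs, so some infinite families also have a constant price. The bit costs of $u^q$ are monotone in $j$. Therefore RBS with just two rankings, which list $0,\dots,m$ forwards and backwards, attains the first three rows of Table~\ref{tab} for all $q$ together.

\section{Conclusions and Future Work}
The lack of a natural cost function is only a small obstacle to a cumulative formulation of OLLA. Up to constants, a minimax algorithm needs to know $f$ only through the order of the numbers $f(x_j)/x_j^2$. Not knowing this order costs a factor of order $\ln(2+\ln T/\ln K)$, and no algorithm avoids this factor. Our results concern orders of growth on a stationary channel. We have not optimized the constants, and we have not evaluated RBS on a system simulator. Sharp constants, time-varying channels, and costs that treat an optimistic offset differently from a conservative one are left for future work.

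\end{document}
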